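# Exactly Truthful Online Information Acquisition: Two Senders Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver repeatedly asks symmetric senders for their signals about a state of nature and then chooses an action. She cannot pay them, and she does not know the game. Cacciamani, Castiglioni and Gatti (2023) showed that sublinear regret is in general incompatible with using an incentive compatible (IC) mechanism in every round. We show that a second sender removes this obstacle, provided that signal probabilities are bounded below and no belief makes the senders nearly indifferent among all actions. Our algorithm uses only bandit feedback. With high probability it is *exactly* IC in every round and has regret $\tilde O(T^{5/6})$. The bound needs neither a strictly IC mechanism nor any separation between signals. We prove a matching $\Omega(T^{5/6})$ lower bound, even under full feedback, and show that dropping any one hypothesis forces linear regret. The main step is a repair theorem without money: every $\varepsilon$-IC mechanism can be replaced by an exactly IC one at a loss of $O(\varepsilon^{1/3})$, and this exponent is optimal.

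## 1 Introduction

A decision maker who cannot pay her advisers can still commit to how she will use their advice. Cacciamani, Castiglioni and Gatti (2023), henceforth CCG, model this as a game between a receiver and $n$ symmetric senders, and study how to learn a good commitment through repeated play.

Their answer has a negative part. No algorithm has sublinear regret while announcing only IC mechanisms. Under bandit feedback, no algorithm even combines regret $o(T^\alpha)$ with cumulative IC violation $o(T^{1-\alpha/2})$, for $\alpha\in[1/2,1]$. Their algorithms therefore permit violations and assume that the senders remain truthful anyway. This assumption carries much weight. Once one sender lies, the incentives of the others change, and the receiver no longer knows what her data mean.

The hard instances behind both negative results have a single sender. This leaves open the following question.

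> *Can a receiver facing several senders learn an optimal mechanism without ever giving any of them a reason to lie?*

### 1.1 Original Contribution

We answer this question and determine the optimal regret. Call a game *regular* if every signal has probability at least $\rho$ and, under every belief, the senders' best and worst actions differ in utility by at least $\rho$.

1. **Repair.** In regular games with $n\ge2$, exact incentive compatibility costs $O(\varepsilon^{1/3})$ relative to the best $\varepsilon$-IC mechanism. Moreover, the repaired mechanism can be certified as IC from the data that it generates itself (Theorem 3.1).
2. **Learning.** In the same games, an algorithm with bandit feedback has zero violation and regret $\tilde O(T^{5/6})$ (Theorem 5.1). The trade-off of CCG thus disappears on this class.
3. **Optimality.** The exponents $1/3$ and $5/6$ are optimal for every $n\ge2$ and every number $m\ge2$ of signals (Theorem 6.1). In particular, full and bandit feedback have the same minimax exponent. With one sender, or without either half of regularity, regret is linear (Theorem 6.2).

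Our constants depend only on $\rho$ and the numbers of senders, signals and actions. They are otherwise uniform over state spaces, priors, signaling schemes and utilities. We have not optimized them: they are exponential in $n$ and grow faster in $m$. For fixed $m$, which CCG also assume, the algorithm runs in polynomial time.

### 1.2 Related Works

**Learning under incentive constraints.** The model, the reduction to symmetric mechanisms and our estimator are from CCG. Zu, Iyer and Xu (2021) learn to persuade one receiver under a regularity condition by imposing the constraints over a whole confidence set. We use the same principle. With payments, Chen et al. (2023) and Cacciamani, Castiglioni and Gatti (2024) obtain $\tilde O(T^{2/3})$ regret for information acquisition. The latter, multi-agent, bound assumes known scoring rules with strict incentives and depends on the minimum distance between posteriors.

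Standard zero-violation guarantees for unknown linear constraints start from a strictly feasible point (Amani, Alizadeh and Thrampoulidis, 2019; see the discussion in Gangrade, Chen and Saligrama, 2024). Regular games need not have one. Hoffman's (1952) error bound applies to each fixed game, but its constant is unbounded over regular games.

**From approximate to exact incentives.** Such transformations are known for auctions (Daskalakis and Weinberg, 2012; Conitzer et al., 2020; Cai et al., 2021). They use independent private values and individual payments. Here signals are correlated, values are common, and any reward to one sender is received by all.

**Cross-checking reports.** Testing one agent's report against the others' is the idea of Crémer and McLean (1988) and of peer prediction (Miller, Resnick and Zeckhauser, 2005). Wolinsky (2002) and Gerardi, McLean and Postlewaite (2009) elicit experts' information by distorting decisions when the model is known. Our proof also draws on the central path of a linear program, the resolvent approximation of a Markov generator, and an analogue of interior estimates for elliptic equations. We prove the versions that we need.

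## 2 Preliminaries

**Game model.** A state $\theta$ is drawn from a prior $p$ on a finite set $\Theta$. Given $\theta$, each of $n$ senders independently observes a signal in $S$ with law $\psi(\cdot|\theta)$, where $m=|S|\ge2$. A mechanism $x$ maps each reported profile $\mathbf s\in\mathcal S=S^n$ to a lottery $x(\mathbf s)$ over a finite action set $\mathcal A$. We write $x[\mathbf s,a]$ for its entries. The receiver obtains $u_R(a,\theta)\in[0,1]$ and each sender obtains $u_S(a,\theta)\in[0,1]$. For $j\in\{R,S\}$, define $d_j(\mathbf s)\in\mathbb R^{\mathcal A}$ by

$$d_j[\mathbf s,a]=\sum_\theta p(\theta)u_j(a,\theta)\prod_i\psi(s_i|\theta).$$

Under truthful reporting, the receiver's utility is $U(x)=\sum_{\mathbf s}\langle d_R(\mathbf s),x(\mathbf s)\rangle$.

**Incentive compatibility.** We use ex-interim incentive compatibility. For sender 1, observing $s$ and reporting $r$, let

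$$W_x(s,r)=\sum_{\mathbf t\in S^{n-1}}\langle d_S(s,\mathbf t),x(r,\mathbf t)\rangle,\qquad Z_x(s,r)=W_x(s,s)-W_x(s,r).$$

Define the slack $Z^i_x$ of sender $i$ in the same way. A mechanism is *$\varepsilon$-IC* if all slacks are at least $-\varepsilon$, and *IC* if this holds with $\varepsilon=0$. Let $\mathrm{OPT}(\varepsilon)$ be the maximum of $U$ over $\varepsilon$-IC mechanisms, and let $\mathrm{OPT}=\mathrm{OPT}(0)$.

Averaging a mechanism over permutations of the senders preserves $U$ and $\varepsilon$-IC. Mechanisms are therefore symmetric unless stated otherwise. A symmetric mechanism is constant on each *class* of profiles that agree up to permutation. The set $\mathcal C$ of classes has at most $(n+1)^m$ elements.

**Regularity.** Let $P(s)=\sum_\theta p(\theta)\psi(s|\theta)$.

**Definition 2.1.** A game is *$\rho$-regular*, for $\rho>0$, if:

- **(R1)** there are lotteries $\alpha^+,\alpha^-$ such that $v(\theta):=\langle\alpha^+-\alpha^-,u_S(\cdot,\theta)\rangle\ge\rho$ for all $\theta$;
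- **(R2)** $P(s)\ge\rho$ for all $s$.

By the minimax theorem, (R1) is equivalent to the condition on beliefs in Section 1.1. It holds for some $\rho>0$ if the senders rank some two actions strictly and in the same way in every state. It also holds if there are at least three real-valued actions and $u_S$ is strictly concave in the action, as with quadratic loss. Regularity allows signals that are uninformative, identical or arbitrarily similar.

**Notation.** The constants hidden in $\lesssim$, $\gtrsim$, $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n,m,|\mathcal A|,\rho$. Inequalities, quotients and square roots of vectors are entrywise, and $\|\cdot\|$ is the supremum norm.

## 3 Offline Information Acquisition

### 3.1 Repairing Approximately IC Mechanisms

**Theorem 3.1.** *Consider a $\rho$-regular game with $n\ge2$. For every $\ell>0$ there is an IC mechanism $y=y_\ell$ with positive entries such that:*

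1. $\mathrm{OPT}(\ell^3)-U(y)\lesssim\ell$;
2. *for all $s\ne r$,*
$$Z_y(s,r)\gtrsim\ell^3\sum_{\mathbf t,a}\frac{\big|y[(s,\mathbf t),a]-y[(r,\mathbf t),a]\big|}{\sqrt{y[(s,\mathbf t),a]}};$$
3. *every IC mechanism $x'$ satisfies $x'\lesssim\big(1+(\mathrm{OPT}-U(x'))/\ell\big)\,y$.*

*For $\ell\ge1$ we take $y_\ell$ to be the uniform lottery at every profile.*

**Corollary 3.2.** *In such games, $\mathrm{OPT}(\varepsilon)-\mathrm{OPT}\lesssim\varepsilon^{1/3}$.*

Property 2 says that each slack dominates the statistical error left after playing $y$ for about $\ell^{-6}$ rounds. Property 3 says that $y$ explores everything that any nearly optimal IC mechanism uses.

### 3.2 Outline of the Construction

The usual repair mixes in a strictly IC mechanism. This fails when two signals are nearly identical, because no mechanism separates them by a useful margin. Such signals may have to be pooled. However, pooling one sender's reports changes the incentives of the others. This could force further pooling at ever larger scales, with an exponent that worsens as $m$ grows.

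We show that no such cascade occurs at the point of the central path with parameter $\ell$. We read its dual multipliers as the rates of a Markov chain on signals. The optimality conditions then become a Poisson equation for $n$ independent copies of the chain.

With two senders, this equation implies that signals connected at rate $b$ have posteriors within $O(b^{-1/2})$ of each other. We can therefore afford to pool the signals connected at rates of order $\ell^{-2}$ or more. The effect on the other senders has two parts. One depends only on a sender's own report, and we cancel it using $\alpha^\pm$. The other is a mixed second difference of the solution of the Poisson equation, and we show that it is smaller than the slack provided by the central path.

## 4 Online Information Acquisition

In round $t\le T$, the receiver announces a mechanism $x^t$. A fresh state and fresh signals are drawn, the senders report, and the receiver acts according to $x^t$. Her regret is

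$$R^T=\sum_{t\le T}\big(\mathrm{OPT}-U(x^t)\big).$$

Under *full feedback*, she knows $u_R,u_S$ and sees the state after each round. Under *bandit feedback*, she knows only $n,S,\mathcal A$, and sees only the reports and the two realized utilities. She never knows $p$ or $\psi$. As in CCG, incentives are evaluated round by round.

**Definition 4.1.** An algorithm is *$\delta$-safe* on a class of games if, in each of them, $x^1,\dots,x^T$ are all IC with probability at least $1-\delta$.

We analyze the process in which reports are always truthful. On the event that all announced mechanisms are IC, this coincides with any process in which senders are truthful whenever the mechanism is IC. Our upper bound therefore needs no assumption on how senders respond to other mechanisms.

## 5 Online Information Acquisition with Bandit Feedback

### 5.1 Estimation of $d_R$ and $d_S$

In each round, the receiver privately draws an action $a_c\sim x^t(c)$ for every class $c$, and plays the one for the reported class. For every $c$ and $j\in\{R,S\}$, she records the realized utility $u_j$ multiplied by $\mathbb 1[\mathbf s^t\in c]$ as a sample for the pair $(c,a_c)$.

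The samples for $(c,a)$ are i.i.d. in $[0,1]$, with mean $|c|\,d_j[\mathbf s,a]$ for any $\mathbf s\in c$. Let $N[c,a]$ be their number. Let $\hat d_j[\mathbf s,a]$ be their average divided by $|c|$, or zero if there are none. Set

$$\iota=\log\frac{8T|\mathcal C||\mathcal A|}{\delta},\qquad \eta[\mathbf s,a]=\frac1{|c|}\min\Big\{1,\sqrt{\iota/N[c,a]}\Big\}.$$

Define $\hat U$ and $\hat Z$ using $\hat d$ in place of $d$. A mechanism $y$ is *certified* if

$$\hat Z_y(s,r)\ge\sum_{\mathbf t,a}\eta[(s,\mathbf t),a]\,\big|y[(s,\mathbf t),a]-y[(r,\mathbf t),a]\big|\qquad\text{for all }s\ne r.$$

The certified mechanisms form a convex set containing all constant mechanisms. No margin is required between reports that are treated identically.

### 5.2 Algorithm

> **Algorithm 1.** Input: $T,\delta$. For phases $k=0,1,\dots$, until $T$ rounds have elapsed:
>
> 1. Compute $\hat U_k$, $\eta_k$ and the certified set $\mathcal K_k$ from all past samples.
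> 2. Set $\tau_k=(\iota/2^k)^{1/6}$ and $M_k=\max_{y\in\mathcal K_k}\hat U_k(y)$.
> 3. For each $(c,a)$, find a maximizer of $y[c,a]$ over $\{y\in\mathcal K_k:\hat U_k(y)\ge M_k-\tau_k\}$.
> 4. Announce the average $\xi_k$ of these $|\mathcal C||\mathcal A|$ mechanisms for $2^k$ rounds.

After grouping the profiles $\mathbf t$ by class, every optimization is a linear program of size polynomial in $(n+1)^m$ and $|\mathcal A|$. The algorithm does not need to know $\rho$ or $\alpha^\pm$.

**Theorem 5.1.** *Algorithm 1 is $\delta$-safe on all games. In every $\rho$-regular game with $n\ge2$, with probability at least $1-\delta$, all its mechanisms are IC and*

$$R^T\lesssim T^{5/6}\,\iota^{1/6}.$$

The algorithm never constructs the mechanisms $y_\ell$. The proof shows that once $y_\ell$ is certified, the next phase collects enough data to certify its counterpart for a smaller $\ell$.

## 6 Lower Bounds

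Both results hold under full feedback, and hence also under bandit feedback.

**Theorem 6.1.** *Fix $n,m\ge2$, and consider the $\frac1{2m}$-regular games with three actions and four states.*

1. *For every sufficiently small $\varepsilon>0$, one of these games has $\mathrm{OPT}(\varepsilon)-\mathrm{OPT}\gtrsim\varepsilon^{1/3}$.*
2. *For every sufficiently large $T$, every algorithm that is $\frac14$-safe on these games has $R^T\gtrsim T^{5/6}$ with probability at least $\frac12$ in one of them.*

**Theorem 6.2.** *On each of the following classes, every $\frac1{10}$-safe algorithm has $R^T=\Omega(T)$ with probability at least $\frac12$ in some game:*

1. *the $\frac12$-regular games with one sender;*
2. *for any fixed $n$, the games satisfying (R2) with $\rho=\frac12$;*
3. *for any fixed $n$, the games satisfying (R1) with $\rho=\frac12$.*

We leave open whether the constant in Theorem 5.1 can be made polynomial in $n$.

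## A Proofs Omitted from Section 3

### A.1 Estimates for Product Chains

A *circulation* $\Phi$ on a finite set assigns nonnegative weights to ordered pairs so that inflow equals outflow at each point. For every real function $h$ and every pair $z,z'$,

$$\Phi(z,z')\,|h(z)-h(z')|\le\sum_w\Big|\sum_{w'}\Phi(w',w)\big(h(w)-h(w')\big)\Big|.\tag{1}$$

Indeed, if $h(z)\neq h(z')$, change the sign of $h$ if necessary and add a constant so that $h(z)>h(z')=0$. Summing the inner sum over $w\in X=\{h>0\}$ gives

$$\sum_{w\in X,\,w'\notin X}\big[\Phi(w,w')h(w)-\Phi(w',w)h(w')\big]\ge\Phi(z,z')h(z).$$

Now let $\pi\gtrsim1$ be a distribution on $S$, and write $\pi(\mathbf s)=\prod_i\pi(s_i)$. Let $F$ be a circulation on $S$ that is positive on all pairs $s\ne r$. Define

$$Lh(s)=\frac1{\pi(s)}\sum_{r\ne s}F(r,s)\big(h(s)-h(r)\big),\qquad \mathcal L=\sum_iL_i,$$

where $L_i$ applies $L$ to coordinate $i$ of a function on $\mathcal S$.

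Fix a decomposition of $F$ into at most $m^2$ weighted simple cycles. Let $B(s,r)$ be the largest $b$ such that the cycles of weight at least $b$ connect $s$ and $r$, with $B(s,s)=\infty$. For profiles, put $B(\mathbf s,\mathbf r)=\min_iB(s_i,r_i)$. On both signals and profiles, $B$ is symmetric and satisfies

$$B(s,t)\ge\min\{B(s,r),B(r,t)\}.$$

Also $F(s,r)\le m^2B(s,r)$, and the set $\mathcal B$ of finite values of $B$ has at most $m^2$ elements.

**Lemma A.1.** *If $\mathbf s,\mathbf r$ differ only in coordinate $i$, then $F(s_i,r_i)|h(\mathbf s)-h(\mathbf r)|\lesssim\|\mathcal Lh\|$. For all profiles,*

$$|h(\mathbf s)-h(\mathbf r)|\lesssim\|\mathcal Lh\|/B(\mathbf s,\mathbf r).$$

*Proof.* Apply (1) to the circulation with weight $F(s_i,r_i)\pi(\mathbf s_{-i})$ on such pairs. For the second claim, join $\mathbf s$ to $\mathbf r$ by at most $nm$ steps along cycles of weight at least $B(\mathbf s,\mathbf r)$. ∎

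The same proof applies if we keep only the cycles above a threshold and restrict to a *box*, meaning a product of connected components. On a box, the kernel of the resulting operator consists of the constants. Its range consists of the functions of $\pi$-mean zero on the box.

A *square at $\mathbf s$* consists of the four profiles obtained by optionally replacing $s_i$ with $r_i\ne s_i$ and $s_j$ with $r_j\ne s_j$, where $i\ne j$. Its *sides* are $B(s_i,r_i)$ and $B(s_j,r_j)$. Let $\nabla^2h$ be the alternating sum of $h$ over its corners.

**Lemma A.2.** *For a square at $\mathbf s$ with sides $b_-\le b_+$, and any real number $h_0$,*

$$b_+b_-|\nabla^2h|\lesssim\max_{\mathbf w}\ \min\{b_-,B(\mathbf s,\mathbf w)\}\,|\mathcal Lh(\mathbf w)-h_0|.$$

*Proof.* Since $\mathcal Lh$ has mean zero,

$$\mathcal Lh=\sum_{\mathbf w}(\mathcal Lh(\mathbf w)-h_0)(\mathbb 1_{\mathbf w}-\pi(\mathbf w)).$$

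By linearity it suffices to take $\Gamma$ with $\mathcal L\Gamma=\mathbb 1_{\mathbf w}-\pi(\mathbf w)$ and prove $b_+b_-|\nabla^2\Gamma|\lesssim\min\{b_-,\mu\}$, where $\mu=B(\mathbf s,\mathbf w)$. Lemma A.1 gives $|\nabla^2\Gamma|\lesssim1/b_+$, so we may assume $\mu<b_-$.

Split $L=L'+L''$, where $L'$ comes from the cycles of weight greater than $\mu$. Put $\mathcal L'=\sum_lL'_l$. The box $X=\{\mathbf z:B(\mathbf s,\mathbf z)>\mu\}$ contains the square but not $\mathbf w$. Thus $\mathcal L\Gamma$ is constant on $X$, and $L'_iL'_j\mathcal L\Gamma=0$ there. Operators on different coordinates commute, so on $X$,

$$\mathcal L'(L'_iL'_j\Gamma)=L'_ig_i+L'_jg_j,\qquad g_i=-\sum_{l\ne j}L''_lL'_j\Gamma,\qquad g_j=-L''_jL'_i\Gamma.$$

The first claim of Lemma A.1 gives $\|L'_i\Gamma\|,\|L'_j\Gamma\|\lesssim1$ on all of $\mathcal S$. The coefficients of $L''$ are $O(\mu)$. Hence $\|g_i\|,\|g_j\|\lesssim\mu$.

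For $l\in\{i,j\}$, choose $h_l$ on $X$ such that $\mathcal L'h_l$ equals $g_l$ minus its mean on $X$. The function $L'_iL'_j\Gamma-L'_ih_i-L'_jh_j$ has mean zero on $X$ and lies in the kernel of $\mathcal L'$, so it vanishes. Lemma A.1 on $X$ gives $\|L'_lh_l\|\lesssim\mu$. Therefore $|L'_iL'_j\Gamma|\lesssim\mu$ on $X$.

Finally, apply the one-coordinate version of Lemma A.1 for $L'$, first in coordinate $i$ and then in coordinate $j$. This gives $b_+b_-|\nabla^2\Gamma|\lesssim\mu$. ∎

### A.2 The Central Mechanism

Theorem 3.1 is immediate for $\ell\ge1$, so fix $\ell<1$. Let $x$ maximize

$$U(x)+\ell\sum_i\sum_{s\ne r}\log\big(Z^i_x(s,r)+\ell^3\big)+\ell\sum_{\mathbf s,a}\log x[\mathbf s,a]$$

over all mechanisms, symmetric or not. The objective is finite at the uniform mechanism, strictly concave, and invariant under permutations of the senders. Hence $x$ exists and is symmetric, and all arguments of the logarithms are positive.

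For $s\ne r$, put $\lambda(s,r)=\ell/(Z_x(s,r)+\ell^3)$. Let $Q$ be the matrix with off-diagonal entries $-\lambda(s,r)$ and zero row sums. The first-order conditions are

$$d_R(\mathbf s)+\sum_i\sum_rQ(r,s_i)\,d_S(r,\mathbf s_{-i})+\frac{\ell}{x(\mathbf s)}\in\mathbb R\mathbf 1\qquad\text{for all }\mathbf s.\tag{2}$$

Take the inner product with $x'(\mathbf s)-x(\mathbf s)$, for any symmetric mechanism $x'$, and sum over $\mathbf s$. With $N_0=nm(m-1)+m^n|\mathcal A|$, we obtain

$$n\sum_{s\ne r}\lambda(s,r)\big(Z_{x'}(s,r)+\ell^3\big)+\ell\sum_{\mathbf s,a}\frac{x'[\mathbf s,a]}{x[\mathbf s,a]}=U(x)-U(x')+N_0\ell.\tag{3}$$

In particular, $U(x)\ge\mathrm{OPT}(\ell^3)-N_0\ell$. Taking $x'$ uniform gives $\ell/x\lesssim1$.

Let $K=Q+I-\mathbf 1P^\top$. Then $-K$ generates the Markov chain with rates $\lambda(s,r)+P(r)$. Let $\pi$ be its stationary distribution, and put $F(s,r)=\pi(s)(\lambda(s,r)+P(r))$. This is a circulation, and we define $L$ and $B$ from it as above. For any $V:S\to\mathbb R$,

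$$\sum_rK(r,s)V(r)=\pi(s)\,L(V/\pi)(s).$$

Consequently, (2) can be written as

$$\mathcal Lf(\mathbf s)+H(\mathbf s)+e(\mathbf s)\in\mathbb R\mathbf 1,\tag{4}$$

where $f=d_S/\pi$, $e=\ell/(\pi x)>0$, and

$$H(\mathbf s)=\frac1{\pi(\mathbf s)}\Big[d_R(\mathbf s)-n\,d_S(\mathbf s)+\sum_iP(s_i)\sum_rd_S(r,\mathbf s_{-i})\Big].$$

Finally, put $\kappa=\alpha^+-\alpha^-$, $\nu(s)=\sum_\theta p(\theta)v(\theta)\psi(s|\theta)\in[\rho^2,1]$, and $g=\nu/\pi$.

**Lemma A.3.** *We have $\pi\gtrsim1$, $e\lesssim1$, and $1+\lambda(s,r)\lesssim B(s,r)$. If $u$ is a difference of two lotteries, then*

$$|g(s)-g(r)|\lesssim\frac1{B(s,r)},\qquad|\langle u,f(\mathbf s)-f(\mathbf r)\rangle|\lesssim\frac1{B(\mathbf s,\mathbf r)}.$$

*Each of $H$ and $d_R/\pi$ changes by $O(B(\mathbf s,\mathbf r)^{-1/2})$ between $\mathbf s$ and $\mathbf r$.*

*Proof.* Take the inner product of (2) with $\kappa$ and sum over $s_2,\dots,s_n$. The terms with $i\ge2$ vanish because $Q$ has zero row sums. Thus $\|\nu^\top Q\|\lesssim1$, and so $\|\nu^\top K\|\lesssim1$. By (1),

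$$F(s,r)|g(s)-g(r)|\lesssim1.$$

Since $F(s,r)\ge\rho\pi(s)$, this gives $|\nu(s)-\nu(r)\pi(s)/\pi(r)|\lesssim1$. Hence $\pi(s)/\pi(r)\lesssim1$ for all $s,r$, and $\pi\gtrsim1$. The claims on $e$, $\lambda$ and $g$ follow. By (4), $\|\mathcal L\langle u,f\rangle\|\lesssim1$, so Lemma A.1 gives the claim on $f$.

The last claim is where we use $n\ge2$. Put $\phi_\theta(s)=\psi(s|\theta)/\pi(s)\lesssim1$ and

$$J(s,t)=\mathbb E_{\theta\sim p}[v(\theta)\phi_\theta(s)\phi_\theta(t)].$$

This is the $\pi$-average of $\langle\kappa,f(s,t,\cdot)\rangle$ over the other $n-2$ coordinates. Therefore

$$\rho\,\mathbb E_\theta(\phi_\theta(s)-\phi_\theta(r))^2\le J(s,s)-J(r,s)-J(s,r)+J(r,r)\lesssim1/B(s,r).$$

It follows that $\mathbb E_\theta|\phi_\theta(s)-\phi_\theta(r)|\lesssim B(s,r)^{-1/2}$. Every term of $H$ and $d_R/\pi$ has one of the forms

$$\mathbb E_\theta\Big[u_j(\cdot,\theta)\prod_l\phi_\theta(s_l)\Big],\qquad \mathbb E_\theta[\phi_\theta(s_i)]\;\mathbb E_\theta\Big[u_S(\cdot,\theta)\prod_{l\ne i}\phi_\theta(s_l)\Big].$$

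Changing one coordinate at a time proves the claim. ∎

### A.3 The Effect of Garbling Reports

For $\beta>0$, define

$$\omega(\beta)=\beta^{-1/2}+\max_{B(\mathbf s,\mathbf r)\ge\beta}\langle x(\mathbf r),e(\mathbf s)\rangle,\qquad \sigma(\beta)=\max_{B(s,r)\ge\beta}|Z_x(s,r)|,$$

$$Y(\beta)=\max\{b\,\omega(b):b\in\mathcal B,\ b<\beta\},$$

with $\max\emptyset=0$. The function $\omega$ is decreasing.

For a stochastic matrix $G$ on $S$, let $G_ix$ be the mechanism that passes report $i$ through $G$ before applying $x$. Put $x^G=G_1\cdots G_nx$ and $G(\mathbf s,\mathbf r)=\prod_iG(s_i,r_i)$. The effect on sender 1 of garbling the others' reports is

$$D(s,r)=\sum_{\mathbf t}\pi(\mathbf t)\big\langle f(s,\mathbf t),(G_2\cdots G_nx-x)(r,\mathbf t)\big\rangle.$$

Directly from the definitions,

$$W_{x^G}(s,r)=\sum_{r'}G(r,r')\big[W_x(s,r')+\pi(s)D(s,r')\big].\tag{5}$$

**Lemma A.4.** *Let $0<\Lambda\le\beta$. Suppose that $G$ preserves $\pi$ and that $G(s,r)\lesssim B(s,r)/\Lambda$. Then $|U(x)-U(x^G)|\lesssim\Lambda^{-1/2}$ and $\|D\|\lesssim1/\Lambda$. Moreover, for $s\ne r$,*

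$$B(s,r)\,|D(s,r)-D(r,r)|\lesssim\frac{Y(\beta)}\Lambda+\mathbb 1[B(s,r)\ge\beta]\,\omega(\beta).$$

*Proof.* Since $G$ preserves $\pi$,

$$U(x)-U(x^G)=\sum_{\mathbf s,\mathbf r}\pi(\mathbf s)G(\mathbf s,\mathbf r)\big\langle x(\mathbf r),(d_R/\pi)(\mathbf r)-(d_R/\pi)(\mathbf s)\big\rangle.$$

The first claim follows from Lemma A.3 and $\min\{1,b/\Lambda\}b^{-1/2}\le\Lambda^{-1/2}$.

**Decomposition of $D$.** Write $G_2\cdots G_n-I=\sum_{l\ge2}(G_l-I)G_2\cdots G_{l-1}$. Fix $l$. Also fix the true values $\mathbf z$ and the garbled values $\mathbf z'$ of the coordinates other than $1$ and $l$. This choice has weight $O(\min\{1,b_3/\Lambda\})$, where $b_3=B(\mathbf z,\mathbf z')$ is infinite if $\mathbf z=\mathbf z'$ or $n=2$. The remaining sum is

$$\sum_{t\ne t'}\pi(t)G(t,t')\big\langle f(s,t,\mathbf z),x(r,t',\mathbf z')-x(r,t,\mathbf z')\big\rangle.$$

Decompose the circulation $\pi(t)G(t,t')$ into at most $m^2$ simple cycles. A cycle $t_0,t_1,\dots,t_0$ has weight $O(\min\{1,b_2/\Lambda\})$, where $b_2$ is the smallest value of $B$ on its edges. The vectors

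$$u_j=x(r,t_{j+1},\mathbf z')-x(r,t_j,\mathbf z')$$

sum to zero around the cycle. Hence $D(s,r)$ is a sum of $O(1)$ terms

$$w\,\langle u_j,f(s,t_j,\mathbf z)-f(s,t_0,\mathbf z)\rangle,\qquad 0\le w\lesssim\min\{1,b_2/\Lambda\}\min\{1,b_3/\Lambda\},$$

in which $w$ and $u_j$ do not depend on $s$. By Lemma A.3, each term is $O(w/b_2)=O(1/\Lambda)$.

**Mixed differences.** The corresponding term of $D(s,r)-D(r,r)$ is $\pm w\nabla^2h$, with $h=\langle u_j,f\rangle$ and the square $\{s,r\}\times\{t_0,t_j\}\times\{\mathbf z\}$. Terms with $t_j=t_0$ vanish. Let $\mathbf s$ be a corner, and put $b_1=B(s,r)$ and $b=\min\{b_1,b_2,b_3\}\in\mathcal B$. The sides satisfy $b_-\ge b$ and $b_+\ge\max\{b_1,b_2\}$.

Both profiles $\mathbf r$ appearing in $u_j$ satisfy $B(\mathbf s,\mathbf r)\ge b$. For any profile $\mathbf w$, they thus satisfy $B(\mathbf w,\mathbf r)\ge b_{\mathbf w}:=\min\{b,B(\mathbf s,\mathbf w)\}$. By (4) and Lemma A.3,

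$$|\mathcal Lh(\mathbf w)+\langle u_j,H(\mathbf s)\rangle|\lesssim\omega(b_{\mathbf w}).$$

Since $\min\{b_-,B(\mathbf s,\mathbf w)\}\le(b_-/b)\,b_{\mathbf w}$, Lemma A.2 yields

$$|\nabla^2h|\lesssim\frac{\bar Y}{b\max\{b_1,b_2\}},\qquad\bar Y=\max\{b'\omega(b'):b'\in\mathcal B,\ b'\le b\}.$$

If $b\ge\beta$, then $b_1\ge\beta$ and $\bar Y/b\le\omega(\beta)+Y(\beta)/\beta$. This gives the claimed bound.

If $b<\beta$, then $\bar Y\le Y(\beta)$. Use $w\lesssim b_2/\Lambda$ when $b=b_1$, and $w\lesssim b/\Lambda$ otherwise. In both cases, $w|\nabla^2h|\lesssim Y(\beta)/(\Lambda b_1)$. ∎

The next lemma rules out the cascade described in Section 3.2.

**Lemma A.5.** *For $0<\beta\le\ell^{-2}$, we have $\omega(\beta)+\beta\sigma(\beta)\lesssim\beta^{-1/2}$.*

*Proof.* We first show that

$$\omega(\beta)+\beta\sigma(\beta)\lesssim\beta^{-1/2}+Y(\beta)/\beta.\tag{6}$$

Let $C_0$ be a large constant. For $\beta\le C_0^2$, (6) follows from $e\lesssim1$ and $\sigma\le1$. Otherwise, put

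$$\Lambda=\beta/C_0\ge C_0,\qquad G=\Lambda(\Lambda I+K)^{-1}.$$

Until we fix $C_0$, hidden constants do not depend on it.

**Bounds on $G$.** The row $G(s,\cdot)$ is the law of the chain started at $s$ and stopped at an independent exponential time of rate $\Lambda$. Thus $G$ is stochastic and preserves $\pi$. To reach $r\ne s$, the chain must leave $\{t:B(s,t)>B(s,r)\}$. All rates out of this set are $O(B(s,r))$. Hence $G(s,r)\lesssim B(s,r)/\Lambda$, and Lemma A.4 applies.

The density $h=G(s,\cdot)/\pi$ satisfies $Lh=\Lambda(\mathbb 1_s/\pi-h)$. At a maximum of $h$ we have $h\ge1$ and $Lh\ge0$, so the maximum is at $s$. Lemma A.1 gives $|h(r)-h(s)|\lesssim\Lambda/B(s,r)$. For large $C_0$, it follows that

$$G(s,r)\ge\pi(r)/2\qquad\text{whenever }B(s,r)\ge\beta.\tag{7}$$

**The new multipliers.** For $s\ne r$, put $q(s,r)=-(QG)(s,r)$. We have

$$QG=\Lambda I-(\Lambda+1)G+\mathbf 1P^\top G,$$

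so $|q(s,r)-\Lambda G(s,r)|\le1$. If $s_0$ minimizes $G(\cdot,r)$, then $(QG)(s_0,r)\le0$. This implies $(\Lambda+1)G(s_0,r)\ge(P^\top G)(r)$, and therefore $q\ge0$.

Both $Q$ and $QG$ have zero row sums. Multiplying (5) by $Q(s,r)$ and summing gives

$$\sum_{s\ne r}\lambda(s,r)Z_{x^G}(s,r)=\sum_{s\ne r}q(s,r)Z_x(s,r)+\sum_{s\ne r}q(s,r)\pi(s)\big[D(s,s)-D(s,r)\big].$$

In the last sum, replacing $q$ by $\Lambda G$ costs $O(1/\Lambda)$. We may then replace $D(s,s)$ by $D(r,r)$, since $\pi(s)G(s,r)$ is a circulation. As $\Lambda G(s,r)\lesssim\min\{\Lambda,B(s,r)\}$, Lemma A.4 bounds the last sum in absolute value by

$$O\big(1/\Lambda+Y(\beta)/\Lambda+\omega(\beta)/C_0\big).$$

**Conclusion.** Apply (3) to $x'=x^G$, and note that $\Lambda\ell^3\le\ell\le\Lambda^{-1/2}$. We obtain

$$\sum_{s\ne r}q(s,r)\big(Z_x(s,r)+\ell^3\big)+\sum_{\mathbf s,\mathbf r}\pi(\mathbf s)G(\mathbf s,\mathbf r)\langle x(\mathbf r),e(\mathbf s)\rangle\lesssim\Lambda^{-1/2}+\frac{Y(\beta)}\Lambda+\frac{\omega(\beta)}{C_0}.$$

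All terms on the left are nonnegative. By (7), $q(s,r)\gtrsim\Lambda$ and $G(\mathbf s,\mathbf r)\gtrsim1$ on pairs with $B\ge\beta$. Hence $\Lambda\sigma(\beta)+\omega(\beta)$ obeys the same bound. Fix $C_0$ large enough to absorb $\omega(\beta)/C_0$. This proves (6).

Now apply (6) to the elements $b\le\ell^{-2}$ of $\mathcal B$ in increasing order. There are at most $m^2$ of them, so induction gives $b\,\omega(b)\lesssim\sqrt b$. Thus $Y(\beta)\lesssim\sqrt\beta$, and (6) proves the lemma. ∎

### A.4 Proof of Theorem 3.1

Let $c_0\in(0,1)$ be a small constant. Until we fix it, hidden constants do not depend on it.

**Pooling.** Define $\beta_0=\ell^{-2}$ and $\beta_{j+1}=c_0\ell^2\beta_j^2$. One of the disjoint intervals $[\beta_{j+1},\beta_j)$ with $0\le j\le m^2$ contains no element of $\mathcal B$. Fix such a $j$, and put $\beta=\beta_j$ and $\bar b=c_0\ell^2\beta^2$. Every value of $B$ below $\beta$ is below $\bar b$. By Lemma A.5, $Y(\beta)\lesssim\sqrt{\bar b}$.

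The relation $B(s,r)\ge\beta$ partitions $S$ into *cells*. Let $G(s,\cdot)$ be $\pi$ conditioned on the cell of $s$. Lemma A.4 applies to $G$ with $\Lambda=\beta$. Using the corresponding $D$, define

$$\chi(s)=\sum_{r}G(s,r)\frac{D(r,r)}{g(r)},\qquad\gamma=2n\|\chi\|\lesssim1/\beta,$$

$$y(\mathbf s)=\frac1{1+\gamma}\Big[x^G(\mathbf s)+\frac\gamma2(\alpha^++\alpha^-)-\kappa\sum_i\chi(s_i)\Big].$$

Since $|\sum_i\chi(s_i)|\le\gamma/2$, this is a symmetric mechanism with $y\ge x^G/(1+\gamma)$. It depends only on the cells of the reports.

**Incentives.** If $s,r$ share a cell, both sides of property 2 are zero. Otherwise, put $b=B(s,r)$, so that $1\lesssim b\le\bar b\le\beta$. Equation (5) and the identity $\sum_{\mathbf t}\langle d_S(s,\mathbf t),\kappa\rangle=\pi(s)g(s)$ give

$$(1+\gamma)Z_y(s,r)=\sum_{r'}\big(G(r,r')-G(s,r')\big)\big[Z_x(s,r')-\pi(s)\zeta(s,r')\big],$$

where

$$\zeta(s,r')=D(s,r')-D(r',r')+D(r',r')\frac{g(r')-g(s)}{g(r')}.$$

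We estimate the terms using Lemmas A.3–A.5.

- If $r'$ is in the cell of $r$, then $B(s,r')=b$. Hence $Z_x(s,r')+\ell^3=\ell/\lambda(s,r')\gtrsim\ell/b$, and
$$|\zeta(s,r')|\lesssim\frac{\sqrt{\bar b}+1}{\beta b}\lesssim\sqrt{c_0}\,\frac\ell b.$$
- If $r'$ is in the cell of $s$, then $|Z_x(s,r')|+|\zeta(s,r')|\lesssim\beta^{-3/2}$.

From $\ell\le\beta^{-1/2}$ and $b\le c_0\ell^2\beta^2$, we get $\ell^3\le\beta^{-3/2}\le c_0\ell/b$. All error terms are thus $O(\sqrt{c_0}\,\ell/b)$. Fix $c_0$ small enough that they total at most half the main term. Now $\beta\gtrsim\ell^{-2}$ and $\gamma\lesssim\ell^2$, so

$$Z_y(s,r)\gtrsim\ell/b.\tag{8}$$

In particular, $y$ is IC.

**Property 1.** Lemma A.4 gives $U(x)-U(y)\lesssim\beta^{-1/2}+\gamma\lesssim\ell$. Combine this with $U(x)\ge\mathrm{OPT}(\ell^3)-N_0\ell$.

**Property 3.** Since $G(s,s)\ge\pi(s)$, we have $y\gtrsim x$. Since $y$ is IC, $U(x)\le\mathrm{OPT}+O(\ell)$. For any IC mechanism $x'$, (3) now gives

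$$x'\lesssim\big(1+(\mathrm{OPT}-U(x'))/\ell\big)\,x.$$

This proves property 3. Taking $x'=y$ also shows that $y\lesssim x$.

**Property 2.** Let $s,r$ be in different cells, so that $b=B(s,r)\le\ell^{-2}$. Lemma A.5 gives $\langle x(r,\mathbf t),e(s,\mathbf t)\rangle\lesssim b^{-1/2}$. Therefore $x(r,\mathbf t)/x(s,\mathbf t)\lesssim(\ell^2b)^{-1/2}$. The same bound holds for $y$, because $x\lesssim y\lesssim x$. Entrywise,

$$\frac{|y(s,\mathbf t)-y(r,\mathbf t)|}{\sqrt{y(s,\mathbf t)}}\le1+\sqrt{\frac{y(r,\mathbf t)}{y(s,\mathbf t)}}\lesssim(\ell^2b)^{-1/4}\le\frac1{\ell^2b}.$$

Multiply by $\ell^3$, sum over $\mathbf t$ and $a$, and use (8). ∎

Corollary 3.2 follows from property 1 with $\ell=\varepsilon^{1/3}$.

## B Proofs Omitted from Section 5

*Proof of Theorem 5.1.*

**The clean event.** Hoeffding's inequality and a union bound over sample counts show that, with probability at least $1-\delta/2$, we always have $|\hat d_j-d_j|\le\eta$ for $j\in\{R,S\}$. By Chernoff's bound, the following also holds with probability at least $1-\delta/2$: every completed phase $k$ adds at least $2^{k-1}\xi_k[c,a]$ samples to each pair with $2^k\xi_k[c,a]\ge8\iota$. Assume both events.

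**Safety.** The right side of the certification inequality bounds $|\hat Z_y(s,r)-Z_y(s,r)|$. Every certified mechanism is therefore IC. This includes each $\xi_k$, by convexity. Regularity has not been used so far.

**Exploration.** For $y\in\mathcal K_k$, put $\Gamma_k(y)=M_k-\hat U_k(y)$. Mix $y$, with weight $\tau_k/(\tau_k+\Gamma_k(y))$, into a maximizer of $\hat U_k$ over $\mathcal K_k$. The mixture is feasible in step 3. Hence

$$\xi_k\gtrsim\frac{\tau_k}{\tau_k+\Gamma_k(y)}\,y.\tag{9}$$

Taking $y$ uniform and using $\Gamma_k\le|\mathcal C|$ gives $\xi_k\gtrsim\min\{1,\tau_k\}$.

Recall that $2^k=\iota\tau_k^{-6}$. Once $\tau_k$ is below a small constant, every pair has $2^k\xi_k[c,a]\ge8\iota$. Then $\eta_{k+1}\le2\tau_k^3/\sqrt{\xi_k}\lesssim\tau_k^{5/2}$. Applying this to phase $k-1$ as well, we find a constant $\tau_*\in(0,1)$ such that, whenever $\tau_k\le\tau_*$,

$$|\hat U_k(y)-U(y)|\le\tau_k\ \text{ for all }y,\qquad\eta_{k+1}\le2\tau_k^3/\sqrt{\xi_k}.\tag{10}$$

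The second bound is needed only if phase $k+1$ takes place.

**Certification.** Let $C_1\ge2/\tau_*$ be a large constant, and put $\ell_k=C_1\tau_k$ and $y^k=y_{\ell_k}$. We prove by induction that $y^k\in\mathcal K_k$. Hidden constants in this step do not depend on $C_1$.

If $\ell_k\ge1$, then $y^k$ is uniform and hence certified. This covers $k=0$. Now suppose that $y^k\in\mathcal K_k$ and $\ell_{k+1}<1$. Then $\tau_k\le\tau_*$. Safety, (10) and property 1 give

$$\Gamma_k(y^k)\le\mathrm{OPT}-U(y^k)+2\tau_k\lesssim\ell_k.$$

By (9), $\xi_k\gtrsim y^k/C_1$. The mechanism $y^{k+1}$ is IC and within $O(\ell_k)$ of optimal, so property 3 gives $y^k\gtrsim y^{k+1}$. Therefore (10) yields

$$\eta_{k+1}\lesssim\frac{C_1^{1/2}\tau_k^3}{\sqrt{y^{k+1}}}\lesssim C_1^{-5/2}\frac{\ell_{k+1}^3}{\sqrt{y^{k+1}}}.$$

For large $C_1$, property 2 makes each true slack of $y^{k+1}$ at least twice the right side of its certification inequality. Hence $y^{k+1}\in\mathcal K_{k+1}$.

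**Regret.** If $\ell_k\ge1$, the regret per round in phase $k$ is at most $\ell_k$. Otherwise, (10) gives

$$U(\xi_k)\ge M_k-2\tau_k\ge U(y^k)-3\tau_k\ge\mathrm{OPT}-O(\ell_k).$$

Summing over phases, $R^T\lesssim\sum_{2^k\le T}2^k\tau_k\lesssim T^{5/6}\iota^{1/6}$. ∎

## C Proofs Omitted from Section 6

### C.1 A Family of Games

For $0\le\varepsilon\le\mu\le1/4$, define the game $\mathcal G(\mu,\varepsilon)$ as follows. The state is uniform on $\{\pm1\}^2$, the signals are $\pm1$, and

$$\psi(s|\theta)=\frac{1+sz_\theta}2,\qquad z_\theta=\mu\theta_1+\varepsilon\theta_2.$$

The actions are $+1,-1,\bot$. Action $\bot$ gives everyone zero. For $a=\pm1$,

$$u_R(a,\theta)=\frac{2+a\theta_1}4,\qquad u_S(a,\theta)=\frac{2-a\theta_2}4.$$

The game is $\frac12$-regular, with $\alpha^+$ uniform on $\pm1$ and $\alpha^-=\bot$. For $m>2$, split the signal $+1$ into $m-1$ equally likely copies. The resulting game is $\frac1{2m}$-regular. The calculations below are unchanged if reporting $+1$ means reporting a uniformly random copy.

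Symmetrizing a mechanism preserves IC and utility in every game at once, so fix a symmetric $x$. For i.i.d. reports of mean $z$, put

$$A(z)=\mathbb E\big[x[\mathbf s,+1]-x[\mathbf s,-1]\big],\qquad A_\bot(z)=\mathbb E\,x[\mathbf s,\bot].$$

These are polynomials of degree at most $n$, with coefficients $O(1)$ and $O(A_\bot(0))$ respectively. Also, $A_\bot(z)\ge2^{-n}A_\bot(0)$ for $|z|\le\frac12$. In state $\theta$, the receiver obtains $\frac12-\frac12A_\bot(z_\theta)+\frac14\theta_1A(z_\theta)$. Thus, in every game of the family,

$$U(x)\le\tfrac12-2^{-n-1}A_\bot(0)+\tfrac\mu4A'(0)+O(\mu^2).\tag{11}$$

By multilinearity and symmetry, a sender who reports $s$ in state $\theta$ obtains

$$w_\theta(s)=\bar w_\theta-\frac{s-z_\theta}{4n}\big(2A_\bot'(z_\theta)+\theta_2A'(z_\theta)\big),\tag{12}$$

where $\bar w_\theta$ is her truthful utility in that state. If $x$ is IC, a uniformly random report is unprofitable. Hence

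$$\mathbb E_\theta\big[z_\theta\big(2A'_\bot(z_\theta)+\theta_2A'(z_\theta)\big)\big]\le0.\tag{13}$$

We have $\mathbb Ez_\theta=0$ and $\mathbb E\theta_2z_\theta=\varepsilon$. For $2\le k\le n$, we have $\mathbb Ez_\theta^k=O(\mu^2)$ and $\mathbb E\theta_2z_\theta^k=O(\varepsilon\mu)$. For $\varepsilon>0$, (13) therefore gives

$$A'(0)\le O\big(\mu+\mu^2A_\bot(0)/\varepsilon\big).$$

Substitute this into (11). There is a constant $C_2$ such that every mechanism that is IC in $\mathcal G(\mu,\varepsilon)$ satisfies

$$U(x)\le\tfrac12+C_2\mu^2+\big(C_2\mu^3/\varepsilon-2^{-n-1}\big)A_\bot(0)\tag{14}$$

in both $\mathcal G(\mu,\varepsilon)$ and $\mathcal G(\mu,0)$.

In contrast, the mechanism that plays the report of a uniformly chosen sender has utility $\frac12+\frac\mu4$. By (12), its slacks are at least $-\varepsilon/(4n)$. It is thus $\varepsilon$-IC in $\mathcal G(\mu,\varepsilon)$ and IC in $\mathcal G(\mu,0)$.

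### C.2 Proof of Theorem 6.1

Choose $\mu$ so that $\varepsilon=2^{n+1}C_2\mu^3$. For small $\varepsilon$, we have $\varepsilon\le\mu\le\frac14$, and the right side of (14) is at most $\frac12+\frac\mu8$. This proves part 1.

For part 2, the games $\mathcal G(\mu,0)$ and $\mathcal G(\mu,\varepsilon)$ have the same utilities. The laws of $T$ draws of $(\theta,\mathbf s)$ in the two games have Kullback–Leibler divergence $O(T\varepsilon^2)$. Take $\varepsilon=c/\sqrt T$ for a small constant $c$. By Pinsker's inequality, the laws of the announced sequences are then within total variation distance $\frac14$.

A $\frac14$-safe algorithm running in $\mathcal G(\mu,0)$ must therefore, with probability at least $\frac12$, announce only mechanisms that are IC in $\mathcal G(\mu,\varepsilon)$. On this event, $R^T\ge T\mu/8\gtrsim T^{5/6}$. ∎

### C.3 Proof of Theorem 6.2

In each part, $\mu$ is a small constant and $\varepsilon>0$ is sufficiently small as a function of $T$. We give a base game with $\mathrm{OPT}\ge\frac12+\frac\mu4$ and at most four alternatives in the same class. Over $T$ rounds, each alternative is within total variation distance $O(T\varepsilon)$ of the base game.

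In the base game, a $\frac1{10}$-safe algorithm then announces only mechanisms that are IC in all the alternatives, with probability at least $1-\frac4{10}-O(T\varepsilon)\ge\frac12$. It suffices to show that such mechanisms have utility at most $\frac12+O(\mu^2)$ in the base game.

**Part 1.** Use the base game $\mathcal G(\mu,0)$ and the alternative $\mathcal G(\mu,\varepsilon)$, with $n=1$. Both $A$ and $A_\bot$ are affine, so (13) gives $A'(0)\le0$. Apply (11).

**Part 2.** Use the same two games for any $n$, with action $\bot$ removed. Condition (R2) still holds. Apply (14) with $A_\bot=0$.

**Part 3.** The base game is $\mathcal G(\mu,0)$ with a third signal $0$ of probability zero. There is one alternative for each state $\theta^*$. In it, each signal is independently replaced by $0$ with probability $\varepsilon$ when the state is $\theta^*$. Condition (R1) holds in all five games.

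Let $x$ be IC in the four alternatives, and compute $w_\theta$ in the base game. In each alternative, signal $0$ reveals the state. Hence

$$w_\theta(s)-w_\theta(0)\le O(\varepsilon)\qquad\text{for all }\theta\text{ and }s=\pm1.$$

The constraint that a sender observing $s$ does not gain by reporting $0$ gives

$$\sum_\theta\psi(s|\theta)\big(w_\theta(s)-w_\theta(0)\big)\ge-O(\varepsilon).$$

Since $\psi(s|\theta)\ge\frac14$, these inequalities imply $|w_\theta(s)-w_\theta(0)|=O(\varepsilon)$ for all $\theta$ and $s$. Thus $w_\theta(+1)-w_\theta(-1)=O(\varepsilon)$. Comparing (12) at $\theta=(1,1)$ and $\theta=(1,-1)$ gives $A'(\mu)=O(\varepsilon)$, and so $A'(0)=O(\mu)$. Apply (11). ∎
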